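# Tangent cones of 2-regular mappings with and without second derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, the tangent cone to the zero set of a 2-regular mapping is the cone over a closed manifold, called the link. We determine which links occur at singular points, the numbers of variables and equations being unrestricted. For mappings with a Lipschitzian derivative, they are the boundaries of compact stably parallelizable manifolds. For twice differentiable mappings, or equivalently for transverse intersections of homogeneous quadrics, they are the boundaries of compact manifolds with a free involution whose quotient has tangent bundle stably isomorphic to a multiple of the associated line bundle. In particular, a second derivative imposes more than two-sidedness of the cone. The proof rests on a lifting theorem. An underdetermined smooth system which is regular of orders $p_1,\dots,p_m$ can be turned, by adding variables, into a singular twice differentiable 2-regular system if, and only if, some $p_i$ is even. Finally, for each $d\ge12$ we exhibit a $d$-dimensional link given by one equation with a Lipschitzian derivative, and we find exactly how many twice differentiable 2-regular equations it requires. The number is at least $2^{(d-1)/2}$.

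**Key words.** 2-regularity – $C^{1,1}$-mapping – tangent cone – $p$-regularity – intersection of quadrics – Hurwitz–Radon matrices

## 1. Tangent cones and their links

One of the main uses of regularity conditions and error bounds is to describe a feasible set locally. Let $V$ be a neighborhood of the origin in $\mathbb R^n$, let $F:V\to\mathbb R^m$ satisfy $F(0)=0$, and put
$$D=\{x\in V\mid F(x)=0\},\qquad T_D=\{h\mid \operatorname{dist}(th,D)=o(t),\ t\to0+\}.$$
If $F$ is smooth and $F'(0)$ is onto, the tangent cone $T_D$ is a subspace. If $F'(0)$ is not onto, we call $F$ *singular*. The basic result on singular mappings is the following (see [18], and [4] for the case $F'(0)\ne0$).

**Theorem 1.** *Let $F$ be twice continuously differentiable, with $F'(0)=0$, and let $Q(h)=\frac12F''(0)[h,h]$. If $Q'(h)$ is onto for every $h\ne0$ with $Q(h)=0$, then $T_D=Q^{-1}(0)$.*

The assumption on $Q$ is called 2-regularity. Izmailov and Solodov [12] prove an error bound and a tangent cone theorem for 2-regular mappings whose derivative is only Lipschitzian and directionally differentiable. They stress that the local structure can then be more complicated than in the twice differentiable case, and they point to the fact that $T_D$ need not be *two-sided*, that is, equal to $-T_D$.

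This suggests the question studied here. *Which cones occur in each of the two settings, and is two-sidedness all that separates them?* In both settings the *link*, which is the intersection of $T_D$ with the unit sphere, is a closed manifold. We ask for the list of these manifolds.

In the twice differentiable case, links are transverse intersections of homogeneous quadrics with a sphere. Such intersections have mostly been studied for few quadrics or for diagonal ones. The case of two quadrics is treated in [20, 16, 9]. The number of components for three quadrics is estimated in [7], and a spectral sequence for the homology is developed in [2]. Diagonal systems can have torsion in homology [6], while large families of them give connected sums of products of spheres [8]. It is also observed in [8] that diagonal intersections bound parallelizable manifolds. To our knowledge, no necessary and sufficient condition for a manifold to be a transverse intersection of homogeneous quadrics has been given.

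The difficulty lies in lowering the degree. Realizing a boundary by polynomial equations of high degree is classical, and combines the Pontryagin–Thom construction with Seifert's approximation argument [17]. Replacing products by new variables is also an old device. However, in its projective form (the Veronese embedding) it produces dependent equations, and in its affine form it produces degenerate solutions at infinity. Either defect destroys 2-regularity. We define the new variables by Hurwitz–Radon multiplication instead, and use one equation of even order to remove the unwanted solutions. For an earlier use of quadratic maps and Clifford modules in topology, see [5].

In Sect. 2 we obtain in this way an exact reduction of $p$-regular systems [19] to 2-regular ones, and show when it is impossible (Theorem 3). In Sect. 3 we characterize the links (Theorem 4). For example, every closed orientable surface is a link in the Lipschitzian setting, while in the singular twice differentiable setting exactly those with Euler characteristic divisible by 4 occur. In Sect. 4 we show that a link available in both settings can require exponentially more equations in the second one (Theorem 5).

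We use the following notation. Norms are Euclidean. Manifolds have pure dimension and need not be connected. If $\tau$ is a smooth free involution of $W$, then $\lambda$ denotes the line bundle over $W/\tau$ obtained from $W\times\mathbb R$ by identifying $(w,t)$ with $(\tau w,-t)$. Over $\mathbb{RP}^{n-1}$ this is the tautological bundle. We write $b\lambda$ for the sum of $b$ copies of $\lambda$, and $\varepsilon^a$ for the trivial bundle of rank $a$. By $J(\xi)$ we denote the stable fiber homotopy class of a vector bundle $\xi$. It is additive and vanishes on trivial bundles. Finally, $\sigma(n)=2^j$, where $j$ is the number of integers $0<i<n$ congruent to $0,1,2$ or $4$ modulo 8. Thus
$$2^{n/2-1}\le\sigma(n)\le2^{(n+1)/2}.$$

We use standard differential topology [10] freely. In particular, if zero is a regular value of a $C^1$-mapping on a closed manifold, then all $C^1$-close mappings have isotopic zero sets. The deeper facts that we need are collected here.

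**Theorem 2.**

(a) (Hurwitz–Radon, see [11].) *There is a linear mapping $c$ from $\mathbb R^n$ to the square matrices of order $\sigma(n)$ such that $c(x)^Tc(x)=c(x)c(x)^T=\|x\|^2I$.*

(b) (Adams [1].) *Over $\mathbb{RP}^{n-1}$, the class $J(\lambda)$ has order $\sigma(n)$.*

(c) (Atiyah [3].) *If $g:N'\to N$ is a homotopy equivalence of closed manifolds, then $J(g^*TN)=J(TN')$.*

(d) (Kahn–Priddy [13], in terms of framed bordism.) *For $d\ge1$, every 2-primary element of the finite group $\Omega_d^{\rm fr}$ is represented by a double cover of a closed stably framed manifold, with the lifted framing.*

## 2. Higher-order regularity. Liftings to 2-regular mappings

All 2-regular mappings below are understood to satisfy the following finite-dimensional version of the hypotheses of [12].

**(H1)** $F:V\to\mathbb R^m$ is continuously differentiable, and $F(0)=0$.

**(H2)** For the projector $P$ onto a complement $Y_2$ of $\operatorname{im}F'(0)$, parallel to $\operatorname{im}F'(0)$, the mapping $PF'$ is Lipschitzian on $V$. It has a directional derivative $B(h)=(PF')'(0;h)$ for every $h$.

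Put
$$X_0=\ker F'(0),\qquad \nu=\dim X_0,\qquad \mu=\dim Y_2,$$
$$\Psi_2(h)=F'(0)+B(h),\qquad q(h)=\tfrac12B(h)h\quad(h\in X_0),\qquad T_2=q^{-1}(0).$$
We call $\mu$ the *corank* of $F$.

**Definition 1** [12]. The mapping $F$ is *2-regular* if $\Psi_2(h)$ is onto for all $h\in T_2\setminus\{0\}$.

For such a mapping, Theorems 4 and 5 of [12] give $T_D=T_2$ and, for some $M>0$ and all small $x\ne0$,
$$\operatorname{dist}(x,D)\le M\big(\|(I-P)F(x)\|+\|PF(x)\|/\|x\|\big).\tag{1}$$
We write $L(F)=T_2\cap S^{n-1}$ for the link. If $\mu=0$, it is a sphere. "Twice differentiable" will mean twice differentiable at the origin. In that case $q$ is quadratic, and $L(F)$ carries the free involution $h\mapsto-h$. Quadratic mappings are always homogeneous.

**Lemma 1.** *Let $F$ be 2-regular. Then $q:X_0\to Y_2$ is of class $C^1$, and zero is a regular value of its restriction to the unit sphere. For small $t>0$, the set $\{x\in D\mid\|x\|=t\}$ is $C^1$-diffeomorphic to $L(F)$.*

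*Proof.* Define
$$F_t(h)=t^{-1}(I-P)F(th)+t^{-2}PF(th).$$
The mappings $h\mapsto t^{-1}PF'(th)$ have a common Lipschitz constant and converge pointwise to $B$ as $t\to0+$. Hence $F_t'\to\Psi_2$ uniformly on bounded sets. Integrating along rays, we obtain
$$F_t\to F_0\ \text{ in }C^1\text{ on bounded sets},\qquad F_0(h)=F'(0)h+\tfrac12B(h)h,\qquad F_0'=\Psi_2.\tag{2}$$
In particular, $F_0^{-1}(0)=T_2$ and $q'(h)=B(h)|_{X_0}$.

Let $h\in L(F)$. A solution of $\Psi_2(h)\xi=y\in Y_2$ must lie in $X_0$, so $q'(h)$ is onto. Since $\Psi_2(h)h=0$, both $\Psi_2(h)$ and $q'(h)$ remain onto when restricted to vectors orthogonal to $h$. The last assertion now follows from (2). ∎

Thus the results below describe small spherical sections of $D$ itself.

**Definition 2.** A compact manifold $W$ with a free involution $\tau$ is *admissible* if $T(W/\tau)$ is stably isomorphic to $b\lambda$ for some integer $b\ge0$.

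**Lemma 2.** *Let $F$ be singular and 2-regular, with a nonempty link $L$ of dimension $d$. Then $L$ is diffeomorphic to the boundary of a compact stably parallelizable manifold.*

*If $F$ is twice differentiable, then $L$ with its involution is the boundary of an admissible manifold. Moreover, $N=L/\pm$ satisfies*
$$TN\oplus\varepsilon^{\mu+1}\cong\nu\lambda,\qquad \nu=d+1+\mu,\tag{3}$$
$$\langle w_1(\lambda)^d,[N]\rangle=0\quad\text{in }\mathbb Z/2.\tag{4}$$

*Proof.* Let $S$ be the unit sphere of $X_0$. If $F$ is not twice differentiable, replace $q$ near $S$ by a $C^1$-close smooth mapping. This does not change the diffeomorphism type of $L$.

Let the unit vector $v\in Y_2$ be a regular value of $q/\|q\|$ on $S\setminus L$. Let $\pi_v$ be the orthogonal projector in $Y_2$ onto $v^\perp$, and set
$$W=\{h\in S\mid \pi_vq(h)=0,\ \langle v,q(h)\rangle\ge0\}.$$
The restriction of $q$ to $S$ is a submersion along $L$, and that of $\pi_vq$ is a submersion along $W$. Hence $W$ is a compact manifold of dimension $\nu-\mu$ with boundary $L$.

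For $h\in W$ and $\xi\in X_0$, let $\xi^\top$ be the orthogonal projection of $\xi$ onto $T_hW$. The linear mapping
$$\xi\mapsto\big(\xi^\top,\ \langle h,\xi\rangle,\ \pi_vq'(h)\xi\big)\in T_hW\oplus\mathbb R\oplus v^\perp\tag{5}$$
is injective, and so is an isomorphism by a count of dimensions. Therefore $W$ is stably parallelizable.

If $q$ is quadratic, then $W=-W$. Replacing $(h,\xi)$ by $(-h,-\xi)$ changes the sign of the first component in (5) and preserves the other two. Thus (5) descends to an isomorphism $\nu\lambda\cong T(W/\pm)\oplus\varepsilon^\mu$. Its restriction to the boundary is (3). Equality (4) holds because $N$ bounds a manifold over which $\lambda$ extends. ∎

We turn to equations of higher order. Let $F$ be of class $C^\infty$ on a ball $V$ centered at the origin. Let $p=(p_1,\dots,p_m)$ be positive integers such that all derivatives of $F_i$ of order less than $p_i$ vanish at $0$. For a word $\alpha=(\alpha_1,\dots,\alpha_j)$ in the letters $1,\dots,n$, write $|\alpha|=j$ and $x_\alpha=x_{\alpha_1}\cdots x_{\alpha_j}$. Taylor's formula with integral remainder gives smooth functions $a_{i\alpha}$ such that
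$$F_i(x)=\sum_{|\alpha|=p_i}a_{i\alpha}(x)x_\alpha.\tag{6}$$
The leading forms are $f_i(x)=\sum a_{i\alpha}(0)x_\alpha$. If $F=f$, the $a_{i\alpha}$ are constants.

**Definition 3.** The mapping $F$ is *regular of orders $p$* if $f'(h)$ is onto for every $h\ne0$ in the cone $K=f^{-1}(0)$.

This is the $p$-regularity of [19], written in adapted coordinates.

**Definition 4.** A *lifting* of $F$ with $k$ additional variables is a mapping $G$, defined near the origin of $\mathbb R^n\times\mathbb R^k$, whose zero set coincides near the origin with the graph of a Lipschitzian mapping $y:D\to\mathbb R^k$ with $y(0)=0$.

*Remark 1.* Under (H1) and (H2) alone, no additional variables are needed. If $F$ is regular of orders $p$, then by (6) the functions $\|x\|^{2-p_i}F_i(x)$ form a 2-regular mapping with the same zeros. The issue is to obtain a second derivative.

**Lemma 3.** *Let $F$ be regular of orders $p$, and let $G$ be a twice differentiable 2-regular lifting of $F$. Then there is an odd diffeomorphism of $L(G)$ onto $K\cap S^{n-1}$.*

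*Proof.* By (6), $T_D\subset K$. For $h\in K\setminus\{0\}$, apply the implicit function theorem to the equations $\sum a_{i\alpha}(tu)u_\alpha=0$ at $(t,u)=(0,h)$. This gives a curve $x(t)=th+o(t)$ in $D$. The quotients $y(x(t))/t$ are bounded. If $g$ is one of their limit points as $t\to0+$, then $(h,g)\in T_2(G)$, by (2) applied to $G$.

On the other hand, $T_2(G)$ is the tangent cone to the graph of $y$. Hence any two of its elements $(h,g)$ and $(h',g')$ satisfy $h,h'\in K$ and $\|g-g'\|\le\ell\|h-h'\|$, where $\ell$ is a Lipschitz constant of $y$.

So the linear projection $T_2(G)\to K$ is a bijection with a Lipschitzian inverse. Away from the origin it is an immersion between smooth manifolds of equal dimension, and therefore a diffeomorphism. It remains to normalize. ∎

**Theorem 3.** *Let $F$ be of class $C^\infty$ and regular of orders $p$.*

(a) *If some $p_i$ is even, then $F$ has a 2-regular $C^\infty$ lifting $G$, with $k$ additional variables and $m+k$ components, such that $G'(0)=0$. If $F=f$, then $G$ is quadratic.*

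(b) *If all $p_i$ are odd and $n>m$, then $F$ has no singular twice differentiable 2-regular lifting.*

*Proof.* (a) Take $c$ from Theorem 2(a), put $\sigma=\sigma(n)$, and fix a unit vector $e\in\mathbb R^\sigma$. The mapping $x\mapsto c(x)^Te$ is a linear isometry. After multiplying $c(x)$ on the right by a fixed orthogonal matrix, we may assume that this isometry is the inclusion of $\mathbb R^n$ as the first $n$ coordinates of $\mathbb R^\sigma$. Then
$$c(x)x=\|x\|^2e.\tag{7}$$

Choose an integer $r$ with $2r\ge\max p_i$. For each word $\alpha$ of length $2,4,\dots,2r$, introduce a variable $y_\alpha\in\mathbb R^\sigma$, and let $y$ be the collection of these variables. For the empty word we use the abbreviation $y_\emptyset=x$. For $\alpha=(\beta,j,l)$ define
$$H_\alpha(x,y)=c(x)y_\alpha-x_j(y_\beta)_l\,e.$$
Let $x\ne0$. Then $\partial H/\partial y$ is block triangular, with the invertible matrix $c(x)$ on the diagonal. By (7) and induction on $|\alpha|$, the only solution of $H(x,y)=0$ is $y=\eta(x)$, where
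$$\eta_\alpha(x)=x_\alpha\|x\|^{-|\alpha|}\,x.$$
Put $\eta(0)=0$. The mapping $\eta$ is odd, homogeneous of degree one, and smooth off the origin, so it is Lipschitzian. Since $\sum_{|\alpha|=j}x_\alpha^2=\|x\|^{2j}$, we have
$$\|\eta(x)\|^2=r\|x\|^2.\tag{8}$$

For each $i$ with $p_i$ odd, introduce one more variable $z_i\in e^\perp\subset\mathbb R^\sigma$. Define
$$G_i=\sum_{|\alpha|=p_i}a_{i\alpha}(x)\langle x,y_\alpha\rangle+\|y\|^2+\|z\|^2-r\|x\|^2\in\mathbb R\qquad(p_i\text{ even}),$$
$$G_i=c(x)\Big(z_i+\sum_{\alpha=(\beta,l),\ |\alpha|=p_i}a_{i\alpha}(x)(y_\beta)_l\,e\Big)\in\mathbb R^\sigma\qquad(p_i\text{ odd}),$$
and let $G=(H,G_1,\dots,G_m)$. We have added as many scalar equations as scalar variables. By (6) and (8), for $x\neq0$,
$$G_i(x,\eta(x),z)=\begin{cases}\|x\|^{2-p_i}F_i(x)+\|z\|^2,&p_i\text{ even},\\ c(x)\big(z_i+\|x\|^{1-p_i}F_i(x)e\big),&p_i\text{ odd}.\end{cases}\tag{9}$$
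Hence the zeros of $G$ with $x\ne0$ are exactly the points $(x,\eta(x),0)$ with $x\in D\setminus\{0\}$. If $x=0$, an equation of even order reads $\|y\|^2+\|z\|^2=0$. Thus $G$ is a lifting of $F$.

Clearly $G'(0)=0$. The quadratic part $Q$ of $G$ is obtained by replacing $a_{i\alpha}(x)$ by $a_{i\alpha}(0)$, that is, by applying the same construction to $f$. Its nonzero zeros are therefore the points $(h,\eta(h),0)$ with $h\in K\setminus\{0\}$.

At such a point $\partial H/\partial y$ is invertible. So $Q'$ is onto provided that (9), with $f$ in place of $F$, has a surjective derivative in $(x,z)$ at $(h,0)$. This derivative sends $(\xi,\zeta)$ to the vector with components
$$\|h\|^{2-p_i}f_i'(h)\xi\quad(p_i\text{ even}),\qquad c(h)\big(\zeta_i+\|h\|^{1-p_i}(f_i'(h)\xi)\,e\big)\quad(p_i\text{ odd}).$$
It is onto because $f'(h)$ is onto, $c(h)$ is invertible, and $\zeta_i$ ranges over $e^\perp$. Hence $G$ is 2-regular.

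(b) The odd mapping $f$ defines a section of $m\lambda$ over $\mathbb{RP}^{n-1}$ transverse to the zero section. Its zero set $N$ has dimension $d=n-m-1\ge0$ and is Poincaré dual to $w_1(\lambda)^m$. Consequently,
$$\langle w_1(\lambda)^d,[N]\rangle=\langle w_1(\lambda)^{n-1},[\mathbb{RP}^{n-1}]\rangle=1.$$
By Lemma 3, a lifting of the stated kind would contradict (4). ∎

*Remark 2.* Apply (1) to $G$ at the point $(x,\eta(x),0)$, and use (9). This gives
$$\operatorname{dist}(x,D)\le M\sum_i|F_i(x)|/\|x\|^{p_i-1}.$$
So, when some order is even, the known error bound of $p$-regularity theory is a special case of the bound for smooth 2-regular mappings.

## 3. A characterization of links

We can now answer the question of Sect. 1. Part (a) of the next theorem uses only the classical construction and is included for comparison. Part (b) is the main result.

**Theorem 4.** *Let $L$ be a nonempty closed smooth manifold.*

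(a) *$L$ is diffeomorphic to the link of a singular 2-regular mapping if, and only if, it bounds a compact stably parallelizable manifold. In that case, for any free involution $\tau$ of $L$, the mapping can be chosen so that its tangent cone is two-sided and $h\mapsto-h$ corresponds to $\tau$.*

(b) *For a free involution $\tau$ of $L$, the following are equivalent.*

1. *$(L,\tau)$ is equivariantly diffeomorphic to the link of a singular twice differentiable 2-regular mapping.*
2. *$(L,\tau)$ is equivariantly diffeomorphic to the link of a 2-regular quadratic mapping with at least one component.*
3. *$(L,\tau)$ is the boundary of an admissible manifold.*

*Proof.* We begin with (b). The implication 2 ⇒ 1 is trivial, and 1 ⇒ 3 is Lemma 2.

Assume that $L=\partial W$ with $W$ admissible. Put $Z=W/\tau$, and let $TZ$ be stably isomorphic to $b\lambda$. Attach an outer collar to $Z$. This gives a compact manifold $Z'$ with the same property, containing $Z$ in its interior $Z^\circ$.

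Fix $l\ge2\dim Z+2$. A classifying map of $\lambda$ is homotopic to an embedding $Z'\subset\mathbb{RP}^{l-1}$. The bundle $\sigma(l)\lambda$ over $\mathbb{RP}^{l-1}$ is trivial, since the expression $c(x)\xi$ is unchanged when $(x,\xi)$ is replaced by $(-x,-\xi)$. Choose $n\ge l$ with $n\equiv b\pmod{\sigma(l)}$, and regard $Z'$ as a submanifold of $\mathbb{RP}^{n-1}$. Its normal bundle $E$ satisfies
$$TZ'\oplus E\oplus\varepsilon^1\cong n\lambda.$$
Therefore $E$ is stably trivial. Its rank, which we denote by $m-1$, exceeds $\dim Z$, so $E$ is trivial. Hence $Z^\circ$ has an open tubular neighborhood $U\cong Z^\circ\times\mathbb R^{m-1}$.

Take a smooth function $g$ on $Z^\circ$ with zero as a regular value, such that $\{g\le0\}=Z$ and $\{g=0\}=\partial Z$. Take a smooth function $\chi$ with values in $[0,1]$ and compact support in $U$, equal to 1 near $Z\times\{0\}$. Define $\psi:\mathbb{RP}^{n-1}\to\mathbb R\times\mathbb R^{m-1}$ by
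$$\psi(z,u)=\chi(z,u)\,(g(z),u)+(1-\chi(z,u))\,(1,0)\tag{10}$$
on $U$, and by $\psi=(1,0)$ elsewhere. At a zero of $\psi$ we must have $\chi>0$, and hence $u=0$. If $z\notin Z$, the first component of $\psi(z,0)$ is positive. If $z\in Z$, then $\psi=(g,u)$ near $(z,0)$. Thus zero is a regular value of $\psi$, and $\psi^{-1}(0)=\partial Z$. The preimage of $\partial Z$ in $S^{n-1}$ is $(L,\tau)$, because a double cover is determined by its line bundle.

Regard $\psi$ as an even mapping on $S^{n-1}$. Approximate it in $C^1$ by a polynomial mapping, and take the even part. Multiplying the monomials by suitable powers of $\|x\|^2$, we obtain a mapping $f$ with the same values on the sphere, whose components are forms of one positive even degree $2r$. If the approximation is close enough, $f$ is regular of orders $(2r,\dots,2r)$, and its projective zero set is isotopic to $\partial Z$. The isotopy lifts to the sphere, so $f^{-1}(0)\cap S^{n-1}$ is equivariantly diffeomorphic to $(L,\tau)$. Theorem 3(a) and Lemma 3 now give statement 2.

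In (a), necessity is again Lemma 2. For sufficiency, let $L=\partial W$ with $W$ stably parallelizable. Embed $W$ with a collar in $S^{n-1}$, where $n\ge2\dim W+2$. The normal bundle is trivial, and (10) gives a smooth mapping $\psi:S^{n-1}\to\mathbb R^m$ with regular zero set $L$. Put
$$F(x)=\|x\|^2\psi(x/\|x\|),\qquad F(0)=0.\tag{11}$$
The derivative $F'$ is positively homogeneous of degree one and smooth off the origin. So it is Lipschitzian, and $F'(0)=0$, $B(h)=F'(h)$, $q=F$. Hence $F$ is singular and 2-regular with link $L$.

Given $\tau$, a classifying embedding of $L/\tau$ in $\mathbb{RP}^{n-1}$ lifts to an equivariant embedding of $L$ in $S^{n-1}$. Since $n-1\ge2\dim L+3$, any two embeddings of $L$ in this sphere are ambient isotopic. Composing $\psi$ with the resulting diffeomorphism proves the last assertion. ∎

*Remark 3.* Passing to quotients, we obtain a projective form of (b). A closed manifold is a transverse intersection of one or more quadrics in some real projective space if, and only if, it bounds a compact manifold whose tangent bundle is stably a multiple of a line bundle.

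For surfaces the criterion becomes a congruence.

**Proposition 1.** *A nonempty closed surface $L$ is the link of a singular 2-regular mapping if, and only if, it is orientable. The mapping can be chosen twice differentiable if, and only if, in addition its Euler characteristic is divisible by 4.*

*Proof.* Boundaries of stably parallelizable manifolds are orientable, and every closed orientable surface bounds a compact domain in $\mathbb R^3$. This proves the first assertion. In the twice differentiable case $L/\pm$ is a boundary, so its Euler characteristic is even, and that of $L$ is divisible by 4.

Conversely, the orientable surface of genus $g$ is the orientation cover of the connected sum of $g+1$ projective planes. Hence $L$ is the orientation cover of a closed surface $N$. Under our assumption $N$ has even Euler characteristic, so it bounds a compact 3-manifold $Z$ without closed components.

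Let $W$ be the orientation cover of $Z$. Then $\partial W=L$ and $\lambda=\det TZ$. Wu's formula on the double of $Z$ gives $w_2(Z)=w_1(Z)^2$, so the classes $w_1$ and $w_2$ of $TZ\oplus\lambda$ vanish. Since $Z$ has the homotopy type of a 2-complex, this bundle is trivial. As in the proof of Theorem 4, $s\lambda$ is trivial for some $s\ge1$. Thus $TZ$ is stably isomorphic to $(s-1)\lambda$, and $W$ is admissible. ∎

*Example 1.* The surface of genus two has a free involution. By Theorem 4(a), it is the link of a two-sided tangent cone of a 2-regular mapping. By Proposition 1, it is not the link of any twice differentiable 2-regular mapping, whatever the involution and the number of equations.

The same holds for the three-dimensional lens space $S^3/\mathbb Z_3$. It double covers $S^3/\mathbb Z_6$ and, like every closed orientable 3-manifold, bounds a parallelizable manifold. But it is a mod 2 homology sphere. For any free involution the Gysin sequence therefore gives $w_1(\lambda)^3\ne0$, contrary to (4).

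Individual components of links are much less restricted. By Lemma 2 they are stably parallelizable, and in positive dimension nothing more is required.

**Proposition 2.** *Let $M$ be a nonempty closed stably parallelizable manifold of dimension $d\ge1$. Then $M\times\{\pm1\}$, with the involution exchanging the two copies, is the link of a 2-regular quadratic mapping. In particular, $M$ is diffeomorphic to a transverse intersection of quadrics in a real projective space.*

*Proof.* The classes of double covers of stably framed manifolds form a subgroup of $\Omega_d^{\rm fr}$. Trivial covers show that it contains $2\Omega^{\rm fr}_d$, and hence all elements of odd order. By Theorem 2(d), it is the whole group. So, after framing $M$, we have a stably framed cobordism $C$ between $M$ and a double cover $\tilde N$ of a stably framed manifold $N$.

Let $\lambda$ be the line bundle of this cover, and let $A$ be its unit interval bundle, so that $\partial A=\tilde N$. For large $a$, the framings of $N$ and $C$ give isomorphisms
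$$TA\oplus\varepsilon^a\cong\lambda\oplus\varepsilon^{d+a},\qquad TC\oplus\varepsilon^a\cong\varepsilon^1\oplus\varepsilon^{d+a}.$$
Along $\tilde N$, in both formulas, the first summand is the normal line and the second is given by the lifted framing of $N$.

Form $Z=A\cup_{\tilde N}C$, and extend $\lambda$ trivially over $C$ by identifying the two normal lines. The isomorphisms glue to $TZ\oplus\varepsilon^a\cong\lambda\oplus\varepsilon^{d+a}$. The double cover of $Z$ defined by $\lambda$ is thus admissible, and its boundary is $M\times\{\pm1\}$. Apply Theorem 4(b). ∎

For instance, every exotic sphere is a transverse intersection of real projective quadrics. This includes those which bound no parallelizable manifold [14], and which by Theorem 4(a) are not themselves links.

## 4. The number of equations

The liftings of Theorem 3 have exponentially many components. We show next that such growth cannot be avoided, even if only the diffeomorphism type of the link is prescribed.

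Let $d\ge12$ and $n=d+1$. Write points of $S^d$ as $u=(u_1,u_2,u')$, and put
$$\Lambda=\operatorname{diag}(1,0,-1,\dots,-1),\qquad a(u)=\langle\Lambda u,u\rangle=u_1^2-\|u'\|^2.$$
Consider
$$L_d=\{(u,t)\in S^d\times\mathbb R\mid (t-2)(t^3-t-a(u))=0\}.\tag{12}$$

**Lemma 4.** *Zero is a regular value of the function in (12). The manifold $L_d$ has two components, exactly one of which is diffeomorphic to $S^d$.*

*Proof.* Let $\Sigma$ be the zero set of the second factor. The critical values $\pm2/(3\sqrt3)$ of $t^3-t$ differ from the critical values $0,\pm1$ of $a$. On $\Sigma$ the variable $t$ ranges over $[-t_0,t_0]$, where $t_0^3-t_0=1$ and $1<t_0<2$. This proves regularity, and shows that $L_d$ is the disjoint union of $S^d\times\{2\}$ and $\Sigma$.

For $s\in[-1,0]$, the level set $\{a=s\}$ is given by $2u_1^2+u_2^2=1+s$ and $\|u'\|^2=u_1^2-s$, so it is connected. For $s\in(0,1]$ it has two components, distinguished by the sign of $u_1$. Each is a graph over the set $u_2^2+2\|u'\|^2=1-s$.

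It follows that the parts of $\Sigma$ over $[-t_0,-1]$ and over $[0,1]$ are connected. They are joined by two cylinders lying over $(-1,0)$. Two connected pieces over $(1,t_0]$ are attached to the second part. Thus $\Sigma$ is connected, and it stays connected when the closed hypersurface $\{t=-1/2,\ u_1>0\}$ is removed. So $\Sigma$ is not a sphere. ∎

**Theorem 5.** *Let $d\ge12$.*

(a) *$L_d$ is diffeomorphic to the link of a 2-regular mapping $F:\mathbb R^{d+2}\to\mathbb R$ with a Lipschitzian derivative.*

(b) *If the link of a twice differentiable 2-regular mapping is diffeomorphic to $L_d$, then its corank is a positive multiple of $\sigma(d+1)$.*

(c) *There is a 2-regular quadratic mapping with exactly $\sigma(d+1)$ components whose link is diffeomorphic to $L_d$.*

*Proof.* (a) The set where the function in (12) is nonpositive is a compact domain with boundary $L_d$. Regard $S^d\times\mathbb R$ as an open subset of $S^{d+1}$. Take a smooth defining function $\psi$ of this domain on $S^{d+1}$, and use (11).

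(b) Since $L_d$ is not a sphere, $\mu\ge1$. By Lemma 4, the involution $h\mapsto-h$ preserves the spherical component. The quotient $N$ of $S^d$ by any free involution is homotopy equivalent to $\mathbb{RP}^d$ [15]. A homotopy equivalence $g:\mathbb{RP}^d\to N$ pulls $\lambda$ back to $\lambda$, the only nontrivial line bundle. By (3) and Theorem 2(c),
$$(d+1+\mu)J(\lambda)=J(g^*TN)=J(T\mathbb{RP}^d)=(d+1)J(\lambda).$$
By Theorem 2(b), $\sigma(d+1)$ divides $\mu$.

(c) Put $\sigma=\sigma(n)$, take $c$ from Theorem 2(a), and fix a unit vector $e_1\in\mathbb R^\sigma$. Since
$$c(x)c(x')^T+c(x')c(x)^T=2\langle x,x'\rangle I,$$
the vectors $c(x')c(x)^Te_1$ span a subspace which contains $e_1$ and has dimension at most $1+n(n-1)/2$. This number is less than $\sigma$. Indeed, $\sigma=128$ for $13\le n\le16$, and for $n\ge17$ the bound $\sigma\ge2^{n/2-1}$ suffices.

Take a unit vector $e_2$ orthogonal to this subspace. Then $\iota_jx=c(x)^Te_j$, $j=1,2$, are linear isometries with orthogonal images. For $y\in\mathbb R^\sigma$ write $y_j=\iota_j^Ty\in\mathbb R^n$, and let $\Pi$ be the orthogonal projector onto $\{e_1,e_2\}^\perp$. Define $Q=(Q_0,Q_1,Q_2)$ on $\mathbb R^n\times\mathbb R^\sigma$ by
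$$Q_0=\Pi c(x)y,\qquad Q_1=\langle x,y_2\rangle-\|y_1\|^2,$$
$$Q_2=\|y\|^2-2\|y_1\|^2-2\langle y_1,y_2\rangle+2\langle x,y_1\rangle-\langle\Lambda x,y_1\rangle+2\langle\Lambda x,x\rangle.$$
This mapping has $(\sigma-2)+2=\sigma$ components. At a zero with $x=0$, the equation $Q_1=0$ gives $y_1=0$, and then $Q_2=0$ gives $y=0$.

For $x\ne0$, the mapping $Q_0$ is a submersion. Its zeros are $y=t\,\iota_1x+s\,\iota_2x$ with $t,s\in\mathbb R$, and at these points $y_1=tx$ and $y_2=sx$. In the coordinates $(x,t,s)$ on this zero set, with $u=x/\|x\|$,
$$Q_1=\|x\|^2(s-t^2),\qquad Q_2=\|x\|^2\big(s^2-t^2-2ts+2t-(t-2)a(u)\big).$$
The first equation is regular and gives $s=t^2$. The second then becomes
$$\|x\|^2(t-2)(t^3-t-a(u))=0.$$
By Lemma 4, $Q$ is 2-regular and its link is diffeomorphic to $L_d$. ∎

For fixed orders, the lifting in Theorem 3(a) uses at most $2^{n/2}$ times a polynomial in $n$ and $m$ additional variables. Our last example shows that exponentially many can be necessary for a single quartic equation.

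*Example 2.* Let $s\ge2$ and
$$f(u,v)=(\|v\|^2-\|u\|^2)^2-\tfrac14\|u\|^4,\qquad u,v\in\mathbb R^s.$$
The least number of additional variables in a twice differentiable 2-regular lifting of $f$ is exactly $\sigma(s)$.

Indeed, $f$ is a product of two nondegenerate quadratic forms with no common nonzero zero, so it is regular of order 4. Its zero set in the unit sphere consists of two copies of $S^{s-1}\times S^{s-1}$. The quotient $N$ is a hypersurface with trivial normal bundle in $\mathbb{RP}^{2s-1}$, so $TN\oplus\varepsilon^2\cong2s\lambda$.

Let $G$ be a twice differentiable 2-regular lifting with $k$ additional variables and corank $\mu$. By Lemma 3, its link has the same description. We cannot have $\mu\le1$, since the link would then be a sphere or a single product of two spheres. By (3), $TN$ is stably isomorphic to $(2s-1+\mu)\lambda$. Pull back both expressions for $TN$ along the mapping $\mathbb{RP}^{s-1}\to N$ induced by $u\mapsto(u,u/\sqrt2)$. Theorem 2(b) shows that $\sigma(s)$ divides $\mu-1$. Therefore
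$$2s+k\ge\nu=2s-1+\mu\ge2s+\sigma(s).$$

Equality is attained by
$$G(u,v,y)=\big(c(u)y-(\|v\|^2-\|u\|^2)e,\ \ \|y\|^2-\tfrac14\|u\|^2\big),\qquad y\in\mathbb R^{\sigma(s)},$$
where $e$ is a unit vector. Its only zero with $u=0$ is the origin. For $u\ne0$, the first equation has an invertible derivative in $y$. It determines $y$ as a smooth function of $(u,v)$, homogeneous of degree one and hence Lipschitzian on $f^{-1}(0)$. The second equation then becomes $f(u,v)/\|u\|^2=0$. Thus $G$ is a 2-regular lifting of $f$.
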